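\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title[Scaling limits of truncated Hua-Pickrell matrices]{Scaling limits of truncated Hua-Pickrell unitary matrices with varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvalues of the $n\times n$ corner of a Hua-Pickrell matrix in $\mathrm{U}(n+m)$ with parameter $\delta$, $\re\delta>-1/2$, when $n\to\infty$ and $m,\delta$ may depend on $n$. The correlation kernel is computed in closed form. For fixed $m$, the eigenvalue process converges if and only if $|\delta|^2/n$ has a limit in $[0,\infty]$, and it converges to the weighted Bergman process if and only if $\delta=o(\sqrt n)$.

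More generally, for arbitrary sequences of parameters, we determine all limits at hyperbolic scale $m^{-1/2}$ around an arbitrary moving point of the disc. For fixed $m$ they have incomplete gamma or confluent hypergeometric kernels. For $m\to\infty$ the nonempty ones correspond to the plane, half-planes, strips and parabolic regions. For $m\to\infty$ we also find the exact range of $\delta$ in which the mean eigenvalue distribution approaches, in $L^1$, normalized hyperbolic area on an explicit domain.
\end{abstract}

\maketitle

\section{Introduction}

Truncated unitary matrices are among the few non-Hermitian random matrices whose eigenvalues form a determinantal point process. For such a process, every question about scaling limits is a question about one kernel. When the model is not rotation invariant, this kernel involves planar orthogonal polynomials, whose asymptotics are usually difficult. In this paper we treat such a model for all values of its parameters at once. General accounts of determinantal point processes can be found in \cite{HKPV,So}.

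\subsection{The Haar case}
Let $\sigma$ be Lebesgue measure on $\C$. For an integer $m\geq1$, write $\X^{[m]}$ for the weighted Bergman process on the unit disc $\D$. Its kernel and reference measure are
\[
K^{[m]}(z,w)=\frac{1}{(1-z\overline w)^{m+1}},\qquad d\mu^{[m]}(z)=\frac m\pi(1-|z|^2)^{m-1}d\sigma(z),
\]
so its intensity with respect to $\sigma$ is $\rho^{[m]}(z)=m\pi^{-1}(1-|z|^2)^{-2}$. Peres and Vir\'ag \cite{PV} for $m=1$, and Krishnapur \cite{Kri} for all $m$, realized it as the zero set of a random analytic function. By the work of \.Zyczkowski and Sommers \cite{ZS}, it is the limit as $n\to\infty$ of the spectrum of the $n\times n$ corner of a Haar matrix in $\mathrm U(n+m)$. If instead $m$ is proportional to $n$, the eigenvalues fill the disc $|z|^2<n/(n+m)$ with density $\rho^{[m]}$; see \cite{PR,ZS}.

\subsection{Truncations of Hua-Pickrell matrices}
Let $\re\delta>-1/2$. The Hua-Pickrell distribution on $\mathrm U(n+m)$ has density proportional to $\prod_j|(1-\lambda_j)^\delta|^2$ with respect to Haar measure. Here the $\lambda_j$ are the eigenvalues of the matrix $U$, and all powers are principal. Let $\X_n^{(m,\delta)}$ be the eigenvalue process of $[U_{i,j}]_{1\le i,j\le n}$, and put
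\[
d\mu^{(m,\delta)}(z)=|(1-z)^\delta|^2(1-|z|^2)^{m-1}d\sigma(z).
\]

\begin{theoremA}[Lin, Qiu and Wang \cite{LQW}]
{\rm (a)} The process $\X_n^{(m,\delta)}$ is determinantal with respect to $\mu^{(m,\delta)}$. Its kernel $K_n^{(m,\delta)}$ is the reproducing kernel of the polynomials of degree less than $n$ in $L^2(\D,\mu^{(m,\delta)})$.

{\rm (b)} For fixed $m$ and $\delta$, it converges in law to $\X^{[m]}$ as $n\to\infty$.
\end{theoremA}

The orthonormal polynomials are not computed in \cite{LQW}. Part (b) is deduced from the density of polynomials in a fixed Hilbert space, an argument which does not cover varying parameters or points near the circle. We shall use only part (a).

For $m=1$ and fixed $\delta$, Li and Valk\'o \cite{LV} obtained the limit at distance $1/n$ from the point $1$, for the circular Jacobi beta ensembles as well. Li, Liu and Najnudel \cite{LLN} proved that rank-one truncations of circular beta ensembles converge to $\X^{[1]}$. For the truncated unitary weight with a point charge, asymptotics of the orthogonal polynomials are studied in \cite{DMMS}, and the equilibrium measure in \cite{BCM}. For random normal matrices with a fixed regular potential, the bulk and edge limits are known from \cite{AHM,HW}.

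\subsection{Main results}
Throughout the paper $\re\delta>-1/2$ unless stated otherwise, and
\[
\alpha=m+2\re\delta,\qquad \beta=\im\delta,\qquad b=m+1+\delta .
\]
Note that $\alpha>m-1\ge0$. We first make Theorem~A(a) explicit.

\begin{theorem}\label{thm-kernel}
Let $F_k(z)={}_2F_1(-k,b;\alpha+1;1-z)$. Then
\[
K_n^{(m,\delta)}(z,w)=\frac{|\Gamma(b)|^2}{\pi\,(m-1)!\,\Gamma(\alpha+1)^2}\sum_{k=0}^{n-1}\frac{\Gamma(k+\alpha+1)}{k!}\,F_k(z)\overline{F_k(w)} .
\]
\end{theorem}

The formal case $m=0$ of the $F_k$ gives Askey's orthogonal polynomials on the circle; see \cite{BNR}. Our second result finds the exact range of validity of Theorem~A(b) and the limits beyond it. Convergence of point processes always means convergence in law for the vague topology.

\begin{theorem}\label{thm-threshold}
Fix $m$, and let $\re\delta_n>-1/2$. Then $\X_n^{(m,\delta_n)}$ converges on $\D$ if and only if $|\delta_n|^2/n$ tends to some $a\in[0,\infty]$. For $a=\infty$ the limit is empty. For $a<\infty$ it is determinantal with respect to $\mu^{[m]}$, with kernel
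\[
K^{[m]}(z,w)\,e^{-aD}\sum_{j=0}^m\frac{(aD)^j}{j!},\qquad D=\frac{1-z\overline w}{(1-z)(1-\overline w)} .
\]
In particular, $\X_n^{(m,\delta_n)}\to\X^{[m]}$ if and only if $\delta_n=o(\sqrt n)$.
\end{theorem}

Now let $m=m_n$, $\delta=\delta_n$ and a base point $z_n\in\D$ all be arbitrary, and abbreviate $\X_n=\X_n^{(m_n,\delta_n)}$. Define $x_n>0$, $y_n\in\R$ and $\phi_n$ by
\[
x_n+iy_n=\frac{1+z_n}{1-z_n},\qquad \phi_n(z)=\frac1{x_n}\Big(\frac{1+z}{1-z}-iy_n\Big).
\]
Thus $\phi_n$ maps $\D$ conformally onto $\HH=\{\re\zeta>0\}$ and sends $z_n$ to $1$. Any other such map differs from it by a hyperbolic rotation. The behavior of $\X_n$ near $z_n$ is governed by
\begin{equation}\label{pqr}
p_n=\Big|\delta_n+\frac{m_n}2\Big|^2,\qquad q_n=\frac{n+\alpha_n/2+\beta_ny_n}{x_n},\qquad r_n=\frac{1+y_n^2}{4x_n^2}.
\end{equation}

We need two families of determinantal processes on $\HH$, with reference measure
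\[
d\nu_m(\zeta)=\frac{(\re\zeta)^{m-1}}{4\pi\,(m-1)!}\,d\sigma(\zeta).
\]
For an open interval $J\subset(0,\infty)$, possibly empty, $\mathscr B_J$ has the kernel
\[
\int_Jt^me^{-t(\zeta+\overline\eta)/2}\,dt .
\]
We shall see that $\mathscr B_{(0,\infty)}=\phi_n(\X^{[m]})$ in law for every $n$. For $\re\delta\geq-1/2$ and $\tau\ge0$, the process $\mathscr C_{\delta,\tau}$ has the kernel
\[
\int_0^\tau\Phi_\lambda(\zeta)\overline{\Phi_\lambda(\eta)}\,\lambda^\alpha d\lambda,\qquad
\Phi_\lambda(\zeta)=\frac{\Gamma(b)}{\Gamma(\alpha+1)}\Big(\frac2\zeta\Big)^{b}{}_1F_1\Big(b;\alpha+1;-\frac{2\lambda}\zeta\Big).
\]

\begin{theorem}\label{thm-fixed}
Fix $m$, let $\re\delta_n>-1/2$ and $z_n\in\D$, and put $\kappa_n=p_n+|q_n|+r_n$.

$(\mathrm i)$ If $\kappa_n\to\infty$ and $(p_n,q_n,r_n)/\kappa_n\to(p_*,q_*,r_*)$, then $\phi_n(\X_n)\to\mathscr B_J$, where $J=\{t>0:p_*-q_*t+r_*t^2<0\}$.

$(\mathrm{ii})$ If $\kappa_n$ is bounded, so is $(\delta_n,n/x_n,y_n/x_n)$. If this triple tends to $(\delta,\tau,v)$, then $\phi_n(\X_n)$ converges to the translate $\mathscr C_{\delta,\tau}-iv$.

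$(\mathrm{iii})$ The limit is the Bergman process $\mathscr B_{(0,\infty)}$ if and only if
\[
n(1-|z_n|)\to\infty\qquad\text{and}\qquad\frac{|\delta_n|^2}{n}\cdot\frac{1-|z_n|^2}{|1-z_n|^2}\to0 .
\]

Each of the processes $\mathscr B_J$ and $\mathscr C_{\delta,\tau}-iv$, $v\in\R$, is the limit for some $\delta_n$ and $z_n$.
\end{theorem}

For bounded $J$, the kernel of $\mathscr B_J$ appears in the work of Fyodorov and Khoruzhenko \cite{FK} on resonances, and intervals starting at $0$ give the edge of the Haar case \cite{ZS}. For $m=1$ and fixed $\delta$, the existence of the limit in (ii) is contained in \cite{LV}.

When $m_n\to\infty$ we magnify further, by $\psi_n=\frac12\sqrt{m_n}\,(1-\phi_n)$, and use the vector
\begin{equation}\label{cn}
\cc_n=\Big(\frac{p_n}{m_n}-q_n+m_nr_n,\ \ \sqrt{m_n}\Big(r_n-\frac{p_n}{m_n^2}\Big),\ \ \frac{p_n}{m_n^2},\ \ \frac{2\beta_n-m_ny_n/x_n}{\sqrt{m_n}}\Big).
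\end{equation}
Let $\Sigma$ be the set of unit vectors $\cc=(c_0,c_1,c_2,c_3)\in\R^4$ with $c_2\geq0$. For $\cc\in\Sigma$ and $u\in\C$, consider the following operator on $L^2(\R)$ and vector in $L^2(\R)$:
\[
H_\cc=c_0+c_1s+c_2s^2+ic_3\frac d{ds},\qquad E_u(s)=\frac{\exp\big(-s^2/4+s\overline u-(\re u)^2\big)}{\pi^{1/2}(2\pi)^{1/4}} .
\]
Let $\mathscr G_\cc$ be the determinantal process on $(\C,\sigma)$ with kernel
\[
G_\cc(u,v)=\big\langle\one_{(-\infty,0)}(H_\cc)E_v,E_u\big\rangle .
\]
This kernel is computed in Lemma~\ref{lem-conic}. Its type is read off from the region
\[
S_\cc=\{u\in\C: c_0+2c_1\re u+4c_2(\re u)^2+c_3\im u<0\}.
\]
If $S_\cc$ is empty, so is $\mathscr G_\cc$. The whole plane gives the Ginibre process, and a half-plane gives the Ginibre edge process. A strip and a parabolic region give kernels of the types found for almost Hermitian matrices by Fyodorov, Khoruzhenko and Sommers \cite{FKS} and by Bender \cite{Be}, respectively.

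\begin{theorem}\label{thm-growing}
Let $m_n\to\infty$ at any rate, $\re\delta_n>-1/2$ and $z_n\in\D$. Then $|\cc_n|\to\infty$, and the following hold.

$(\mathrm i)$ If $\cc_n/|\cc_n|\to\cc$, then $\psi_n(\X_n)\to\mathscr G_\cc$.

$(\mathrm{ii})$ The limit is the Ginibre process if and only if $\cc_n/|\cc_n|\to(-1,0,0,0)$.

$(\mathrm{iii})$ For the given $m_n$, each $\mathscr G_\cc$, $\cc\in\Sigma$, is the limit for some $z_n$ and some purely imaginary $\delta_n$.
\end{theorem}

Theorems~\ref{thm-fixed} and~\ref{thm-growing} hold, with the same proofs, along subsequences of $n$. Every sequence $(m_n,\delta_n,z_n)$ has a subsequence to which one of their convergence statements applies. They therefore list all limits at the scale of the spacing of $\X^{[m]}$. Where such a limit is empty, a coarser scale may give a nontrivial one; we do not study that question.

Finally, we describe the global picture. Put
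\[
N(z)=\frac{1-|z|^2}{m}\,\Big|\frac{m\overline z}{1-|z|^2}+\frac{\delta}{1-z}\Big|^2,\qquad \Omega_n=\{z\in\D:N(z)<n\}.
\]
The map $z\mapsto(1+z)/(1-z)$ sends $\Omega_n$ onto the interior of an ellipse, and the first entry of $\cc_n$ equals $(N(z_n)-n)/x_n$; see \eqref{N} and \eqref{c-gamma}. For example, if $m_n\to\infty$, $\delta_n=O(m_n)$ and $z_n\in\partial\Omega_n$, then Theorem~\ref{thm-growing} leaves only half-planes as limits.

\begin{theorem}\label{thm-global}
Let $m_n\to\infty$ and $\re\delta_n>-1/2$, and let $\rho_n$ be the intensity of $\X_n$ with respect to $\sigma$. Then
\[
\frac1n\int_\D\big|\rho_n-\rho^{[m_n]}\one_{\Omega_n}\big|\,d\sigma\to0
\quad\text{if and only if}\quad
\frac{|\delta_n|^2}{n\,m_n(n+m_n+2\re\delta_n)}\to0 .
\]
\end{theorem}

All the limit theorems come from Lemma~\ref{lem-key}. After a Laplace transform, the kernel seen from any base point is a spectral projection of a second order differential operator with explicit coefficients. Obtaining limits of determinantal processes from limits of such operators is a method of Borodin and Olshanski \cite{BO}; see Bornemann \cite{Bor} for Sturm-Liouville operators. For $\delta=0$, the link between Bergman spaces and the Laguerre operator is classical; see Daubechies and Paul \cite{DP}.

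\section{Preliminaries}

\subsection{Convergence of determinantal point processes}
A point process is determinantal with kernel $K$ and reference measure $\mu$ if, for each $k$, its $k$-th factorial moment measure is $\det[K(u_i,u_j)]_{i,j\le k}\,d\mu^{\otimes k}$. For a function $g$ without zeros, the kernel $g(u)K(u,v)\overline{g(v)}$ with the measure $|g|^{-2}\mu$ defines the same process. The following criterion is standard; compare \cite{So}.

\begin{lemma}\label{lem-dpp}
Let $K_n$ be positive semidefinite kernels of determinantal processes on an open subset of $\C$, with a common Radon reference measure. Suppose that $K_n\to K$ pointwise, and that on each compact set $K_n(u,u)$ is bounded uniformly for large $n$. Then the processes converge to a determinantal process with kernel $K$.
\end{lemma}

\begin{proof}
On a compact set, Hadamard's inequality bounds the $k$-th correlation functions by $C^k$. So the processes are tight, and each moment of the number of points in the set is bounded. By uniform integrability and dominated convergence, every limit point has the correlation functions $\det[K(u_i,u_j)]$. These determine its law because of the bound $C^k$.
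\end{proof}

\subsection{Laguerre functions and the Laplace transform}
Let
\[
L_k^{\alpha}(t)=\frac{(\alpha+1)_k}{k!}\,{}_1F_1(-k;\alpha+1;t),\qquad
\ell_k(t)=\sqrt{\frac{k!}{\Gamma(k+\alpha+1)}}\;t^{\alpha/2}e^{-t/2}L_k^\alpha(t).
\]
The functions $\ell_k$, $k\ge0$, form an orthonormal basis of $L^2(0,\infty)$ and satisfy
\begin{equation}\label{ode}
-(t\ell_k')'+\Big(\frac{\alpha^2}{4t}+\frac t4\Big)\ell_k=\Big(k+\frac{\alpha+1}2\Big)\ell_k ;
\end{equation}
see \cite[Chapter V]{Sz}. Inner products are linear in the first variable. For $\zeta\in\HH$ and $f\in L^2(0,\infty)$, set
\[
e_\zeta(t)=t^{m/2}e^{-t\overline\zeta/2},\qquad Tf(\zeta)=\langle f,e_\zeta\rangle .
\]
Plancherel's theorem gives
\[
\int_\R|Tf(X+iY)|^2dY=4\pi\int_0^\infty t^me^{-tX}|f(t)|^2dt .
\]
Integrating in $X$ shows that $T$ is an isometry from $L^2(0,\infty)$ into $L^2(\HH,\nu_m)$.

For $\zeta=(1+z)/(1-z)$ and $\eta=(1+w)/(1-w)$ we have
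\begin{equation}\label{cayley}
\frac2{1+\zeta}=1-z,\qquad \frac{\zeta+\overline\eta}2=\frac{1-z\overline w}{(1-z)(1-\overline w)},\qquad d\nu_m(\zeta)=\frac{d\mu^{[m]}(z)}{m!\,|1-z|^{2m+2}} .
\end{equation}
The kernel of $\mathscr B_{(0,\infty)}$ is $\langle e_\eta,e_\zeta\rangle=m!\,(2/(\zeta+\overline\eta))^{m+1}$. By \eqref{cayley}, this process is the image of $\X^{[m]}$ under $z\mapsto\zeta$. It is invariant under the maps $\zeta\mapsto x\zeta+iy$ with $x>0$ and $y\in\R$, so it has the law of $\phi_n(\X^{[m]})$.

\subsection{Spectral projections}
We use a well-known consequence of strong resolvent convergence \cite[Section VIII.7]{RS}.

\begin{lemma}\label{lem-spectral}
Let $H_n$ and $H$ be self-adjoint operators on a Hilbert space, with $\ker H=\{0\}$. Suppose that each $f$ in some core of $H$ lies in the domain of $H_n$ for large $n$, and that $H_nf\to Hf$. Then $\one_{(-\infty,0)}(H_n)\to\one_{(-\infty,0)}(H)$ in the weak operator topology.
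\end{lemma}

\begin{proof}
For $\lambda\notin\R$ and $f$ in the core,
\[
(H_n-\lambda)^{-1}(H-\lambda)f-f=(H_n-\lambda)^{-1}(H-H_n)f\to0 .
\]
The vectors $(H-\lambda)f$ are dense, so the resolvents converge strongly. Hence the spectral measures of any fixed vector converge weakly. The limit measure has no atom at $0$, so the masses of $(-\infty,0)$ converge. It remains to polarize.
\end{proof}

\section{Proof of Theorem~\ref{thm-kernel}}

\begin{proof}[\bf Proof of Theorem~\ref{thm-kernel}]
The functions $f_k(t)=t^{i\beta}\ell_k(t)$ form an orthonormal basis of $L^2(0,\infty)$. Hence the functions $R_k=Tf_k$ are orthonormal in $L^2(\HH,\nu_m)$. Since $m/2+\alpha/2+i\beta=b-1$, integrating term by term gives
\begin{equation}\label{Rk}
R_k(\zeta)=\frac{\Gamma(b)}{\Gamma(\alpha+1)}\sqrt{\frac{\Gamma(k+\alpha+1)}{k!}}\,\Big(\frac2{1+\zeta}\Big)^{b}\,{}_2F_1\Big(-k,b;\alpha+1;\frac2{1+\zeta}\Big).
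\end{equation}
By \eqref{cayley}, the last two factors equal $(1-z)^bF_k(z)$, and
\[
|(1-z)^b|^2\,d\nu_m(\zeta)=\frac{d\mu^{(m,\delta)}(z)}{\pi\,(m-1)!}.
\]
So the $F_k$ are orthogonal in $L^2(\D,\mu^{(m,\delta)})$, and the coefficient of $F_k(z)\overline{F_k(w)}$ in the theorem is $\|F_k\|^{-2}$. As $F_k$ is a polynomial of degree $k$, the formula follows from Theorem~A(a).
\end{proof}

The same computation produces the operator on which the rest of the paper is based. From now on we often omit the index $n$ from the parameters, and we put $\xi=y/(2x)$.

\begin{lemma}\label{lem-key}
There is a self-adjoint operator $\mathcal L_n$ on $L^2(0,\infty)$, whose domain contains $C_c^\infty(0,\infty)$, such that
\begin{equation}\label{L}
\mathcal L_nf=-(tf')'+2i(\beta-\xi t)f'-i\xi f+\Big(\frac pt-q+rt\Big)f,\qquad f\in C_c^\infty(0,\infty),
\end{equation}
and such that $\phi_n(\X_n)$ is determinantal with respect to $\nu_m$, with kernel
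\begin{equation}\label{Kn}
x^{m+1}\sum_{k<n}R_k(x\zeta+iy)\overline{R_k(x\eta+iy)}=\big\langle\one_{(-\infty,0)}(\mathcal L_n)e_\eta,e_\zeta\big\rangle .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-key}]
By the preceding proof, the image of $\X_n$ under $z\mapsto(1+z)/(1-z)$ has the kernel $\sum_{k<n}R_k(\zeta)\overline{R_k(\eta)}$ with respect to $\nu_m$. The substitution $\zeta\mapsto x\zeta+iy$ multiplies $\nu_m$ by $x^{m+1}$. So the left side of \eqref{Kn} is the kernel of $\phi_n(\X_n)$. Moreover,
\[
x^{(m+1)/2}R_k(x\zeta+iy)=\langle g_k,e_\zeta\rangle,\qquad g_k(t)=x^{-1/2}e^{-i\xi t}f_k(t/x),
\]
and the $g_k$ form an orthonormal basis. Let $\mathcal L_n$ be the self-adjoint operator which is diagonal in this basis, with eigenvalues $\lambda_k=(k-n+\frac12)/x$. Since $\lambda_k<0$ exactly when $k<n$, the identity \eqref{Kn} holds.

Up to a constant factor, $g_k(t)=e^{i\theta(t)}\ell_k(t/x)$, where $t\theta'(t)=\beta-\xi t$. Thus \eqref{ode} becomes
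\[
-\Big(\frac d{dt}-i\theta'\Big)\,t\,\Big(\frac d{dt}-i\theta'\Big)g_k+\Big(\frac{\alpha^2}{4t}+\frac t{4x^2}-\frac{n+\alpha/2}{x}\Big)g_k=\lambda_kg_k .
\]
We have $p=\beta^2+\alpha^2/4$, $q=2\beta\xi+(n+\alpha/2)/x$ and $r=\xi^2+1/(4x^2)$. After expansion, the left side is therefore $\mathcal Dg_k$, where $\mathcal D$ is the formally symmetric differential expression in \eqref{L}. For $f\in C_c^\infty(0,\infty)$, integration by parts gives $\langle\mathcal Df,g_k\rangle=\lambda_k\langle f,g_k\rangle$ for all $k$. Hence $f$ lies in the domain of $\mathcal L_n$, and $\mathcal L_nf=\mathcal Df$.
\end{proof}

\section{Proofs of Theorems~\ref{thm-threshold} and~\ref{thm-fixed}}

In this section $m$ is fixed. The diagonal of \eqref{Kn} is at most $\|e_\zeta\|^2=m!\,(\re\zeta)^{-m-1}$. By Lemma~\ref{lem-dpp}, pointwise convergence of the kernels therefore implies convergence of the processes.

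\begin{proof}[\bf Proof of Theorem~\ref{thm-fixed}]
\textbf{Step I.} Assume the hypotheses of (i). Since $|\beta|\le\sqrt p$ and $|\xi|\le\sqrt r$, the first three terms of \eqref{L} have norm $O(\sqrt{\kappa_n})$ for fixed $f\in C_c^\infty(0,\infty)$. Consequently
\[
\kappa_n^{-1}\mathcal L_nf\to Vf,\qquad V(t)=p_*/t-q_*+r_*t .
\]
Multiplication by $V\pm i$ maps $C_c^\infty(0,\infty)$ onto itself, so this space is a core for multiplication by $V$. The function $V$ is convex and has at most two zeros, because $p_*+|q_*|+r_*=1$. By Lemma~\ref{lem-spectral}, the kernel \eqref{Kn} tends to $\langle\one_Je_\eta,e_\zeta\rangle$, which is the kernel of $\mathscr B_J$.

\textbf{Step II.} We prove (ii). From \eqref{pqr},
\begin{equation}\label{q}
q-\frac nx=2\re\Big[\Big(\delta+\frac m2\Big)\frac{1-iy}{2x}\Big],\qquad\text{so}\qquad\Big|q-\frac nx\Big|\le2\sqrt{pr}\le p+r .
\end{equation}
Thus boundedness of $\kappa_n$ implies that of $\delta_n$, $y_n/x_n$ and $n/x_n$.

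Suppose that these converge to $\delta$, $v$ and $\tau$. Then $x_n\to\infty$, and
\[
\omega_n(\zeta):=\frac{2x_n}{1+x_n\zeta+iy_n}\to\frac2{\zeta+iv}.
\]
By \eqref{Rk}, the kernel \eqref{Kn} equals $\int\Psi_{n,\lambda}(\zeta)\overline{\Psi_{n,\lambda}(\eta)}\,d\pi_n(\lambda)$. Here $\pi_n$ gives the mass $x_n^{-\alpha_n-1}\Gamma(k+\alpha_n+1)/k!$ to the point $k/x_n$ for $0\le k<n$, and
\[
\Psi_{n,k/x_n}(\zeta)=\frac{\Gamma(b_n)}{\Gamma(\alpha_n+1)}\,\omega_n(\zeta)^{b_n}\sum_{j\ge0}\frac{(-k)_j}{x_n^j}\,\frac{(b_n)_j}{(\alpha_n+1)_j}\,\frac{\omega_n(\zeta)^j}{j!}.
\]
For fixed $\zeta$, the $j$-th term is bounded by $C^j/j!$, uniformly in $n$ and $k<n$. For fixed $j$, we have $(-k)_j/x_n^j=(-k/x_n)^j+O(1/x_n)$ uniformly in $k<n$. Hence $\Psi_{n,\lambda}(\zeta)-\Phi_\lambda(\zeta+iv)\to0$ uniformly on the support of $\pi_n$. Finally,
\[
\sum_{k<l}\frac{\Gamma(k+\alpha+1)}{k!}=\frac{\Gamma(l+\alpha+1)}{(\alpha+1)\Gamma(l)}\sim\frac{l^{\alpha+1}}{\alpha+1}\qquad(l\to\infty),
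\]
uniformly for bounded $\alpha\ge0$. So the measures $\pi_n$, whose supports lie in a fixed compact set, converge weakly to $\lambda^\alpha\one_{[0,\tau]}(\lambda)\,d\lambda$. This proves (ii).

\textbf{Step III.} If $J\neq(0,\infty)$, then $\mathscr B_J$ has smaller intensity than $\mathscr B_{(0,\infty)}$. The process $\mathscr C_{\delta,\tau}-iv$ also differs from $\mathscr B_{(0,\infty)}$, because the ratio of their continuous intensities at $X-iv$ is $O(X^{-\alpha-1})$ as $X\to+\infty$. Every subsequence has a further subsequence covered by (i) or (ii). Therefore $\phi_n(\X_n)\to\mathscr B_{(0,\infty)}$ if and only if
\[
\kappa_n\to\infty\qquad\text{and}\qquad(p_n,q_n,r_n)/\kappa_n\to(0,1,0).
\]
By \eqref{q}, this is equivalent to $x_n(1+p_n+r_n)=o(n)$. Now $1+p_n$ is comparable to $1+|\delta_n|^2$, and
\[
x_n=\frac{1-|z_n|^2}{|1-z_n|^2},\qquad x_n(1+4r_n)=2\,\frac{1+|z_n|^2}{1-|z_n|^2}.
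\]
This gives (iii).

\textbf{Step IV.} It remains to realize each limit. Take first $x_n=1$. For $0\le a<a'<\infty$, the choice
\[
\delta_n=\sqrt{naa'/(a+a')},\qquad y_n=2\sqrt{n/(a+a')}
\]
makes $(p_*,q_*,r_*)$ proportional to $(aa',a+a',1)$, so that $J=(a,a')$. With $y_n=0$, the choices $\delta_n=\sqrt{an}$ and $\delta_n=n$ give $J=(a,\infty)$ and $J=\emptyset$. The latter also covers $\tau=0$. For $\mathscr C_{\delta,\tau}-iv$ with $\tau>0$, take $\delta_n=\delta+1/n$, $x_n=n/\tau$ and $y_n=vx_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-threshold}]
Take $z_n=0$. Then $q_n=n+\alpha_n/2$ and $r_n=1/4$, with $0<\alpha_n/2\le\sqrt{p_n}$. Suppose that $|\delta_n|^2/n\to a$. Then $p_n/n\to a$, and $(p_n,q_n,r_n)/\kappa_n$ tends to $(a,1,0)/(1+a)$, or to $(1,0,0)$ if $a=\infty$. Theorem~\ref{thm-fixed}(i) applies with $J=(a,\infty)$. The stated kernel follows from \eqref{cayley} and
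\[
\int_a^\infty t^me^{-tD}dt=\frac{m!}{D^{m+1}}\,e^{-aD}\sum_{j=0}^m\frac{(aD)^j}{j!},\qquad\re D>0 .
\]
The intensity of the limit is strictly decreasing in $a\in[0,\infty]$. So if $|\delta_n|^2/n$ has two limit points, the processes have two different limit laws and do not converge.
\end{proof}

\section{Proof of Theorem~\ref{thm-growing}}

We begin with the limiting kernels. Write $\cc_*=(-1,0,0,0)$ and
\[
G(u,v)=G_{\cc_*}(u,v)=\langle E_v,E_u\rangle=\frac1\pi\exp\Big(\frac{(u+\overline v)^2}2-(\re u)^2-(\re v)^2\Big).
\]
Up to a unimodular factor $g(u)\overline{g(v)}$, this is the Ginibre kernel $\pi^{-1}e^{u\overline v-|u|^2/2-|v|^2/2}$.

\begin{lemma}\label{lem-conic}
Let $\cc\in\Sigma$ and $Q(s)=c_0+c_1s+c_2s^2$. The operator $H_\cc$ is essentially self-adjoint on $C_c^\infty(\R)$, and its closure has no eigenvalues. If $c_3=0$, then
\[
G_\cc(u,v)=\int_{\{Q<0\}}\overline{E_u(s)}E_v(s)\,ds .
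\]
If $c_3\ne0$ and $\Theta$ is a real primitive of $Q/c_3$, then
\[
G_\cc(u,v)=\int_{\{c_3\lambda>0\}}A_\lambda(u)\overline{A_\lambda(v)}\,d\lambda,\qquad A_\lambda(u)=\frac1{\sqrt{2\pi}}\int_\R e^{i\Theta(s)+i\lambda s}\,\overline{E_u(s)}\,ds .
\]
We have $G_\cc(0,0)<1/\pi$ unless $\cc=\cc_*$. If $S_\cc$ is a half-plane $\{\re\iota(u)<0\}$, where $\iota(u)=e^{i\varphi}u+u_0$ with $\varphi\in\R$, then
\[
G_\cc(u,v)=\frac12\,G(u,v)\erfc\Big(\frac{\iota(u)+\overline{\iota(v)}}{\sqrt2}\Big).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-conic}]
If $c_3=0$, then $H_\cc$ is multiplication by the nonzero polynomial $Q$. (When $Q=\pm1$ is constant, the assertion on eigenvalues is to be read only as $\ker H_\cc=\{0\}$, which is all that we use.) If $c_3\neq0$, then $H_\cc(e^{i\Theta}f)=e^{i\Theta}ic_3f'$, and multiplication by $e^{i\Theta}$ preserves $C_c^\infty(\R)$. The operator $ic_3\,d/ds$ is essentially self-adjoint on this space. It is diagonalized by the Fourier transform, acting on $e^{i\lambda s}$ as $-c_3\lambda$. This proves the assertions on $H_\cc$ and the two integral formulas.

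The difference $1/\pi-G_\cc(0,0)$ is the integral of $|E_0|^2$ over $\{Q>0\}$ if $c_3=0$, and that of $|A_\lambda(0)|^2$ over a half-line otherwise. The first is positive for $\cc\ne\cc_*$, since $c_2\ge0$. The second is positive because $A_\lambda(0)$ is a nonzero entire function of $\lambda$.

The region $S_\cc$ is a half-plane exactly when $c_2=0$ and $(c_1,c_3)\ne(0,0)$. The integrals are then Gaussian. They show that the spectral measure of $H_\cc$ at $\sqrt\pi E_u$ is normal, with mean $c_0+2c_1\re u+c_3\im u$ and variance $c_1^2+c_3^2/4$. This gives the last formula for $u=v$. It extends to all $u,v$, because $G_\cc/G$ is holomorphic in $(u,\overline v)$.
\end{proof}

It is convenient to rewrite $\cc_n=(c_{0,n},c_{1,n},c_{2,n},c_{3,n})$. Put
\[
h=\frac1{\sqrt m},\qquad d=\frac\delta m+\frac12,\qquad\tilde d=\frac{1+iy}{2x},\qquad\gamma=\frac{d-\tilde d}h .
\]
Then $p=m^2|d|^2$, $r=|\tilde d|^2$ and $\xi=\im\tilde d$. Since $(x-iy-1)/2=\overline{z_n}/(1-\overline{z_n})$, we have
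\begin{equation}\label{N}
N(z_n)=x|\gamma|^2=\frac{(\alpha x-m)^2+(2\beta x-my)^2}{4mx}.
\end{equation}
From \eqref{cn} and the identity in \eqref{q},
\begin{equation}\label{c-gamma}
\begin{aligned}
c_{0,n}&=|\gamma|^2-n/x,&\qquad c_{1,n}&=-\re\big[\overline\gamma(d+\tilde d)\big]=h|\gamma|^2-2\re(\overline\gamma d),\\
c_{2,n}&=|d|^2,& c_{3,n}&=2\im\gamma .
\end{aligned}
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm-growing}]
\textbf{Step I.} We show that $|\cc_n|\to\infty$. Suppose that $\cc_n$ is bounded along a subsequence. Then $d$, $\im\gamma$ and $|\tilde d|^2=c_{2,n}+hc_{1,n}$ are bounded. For $m\geq2$ we have $\re(d+\tilde d)>\re d>1/4$, so the formula for $c_{1,n}$ shows that $\re\gamma$ is bounded too. The formula for $c_{0,n}$ now shows that $n/x$ is bounded. But $1/(2x)=\re d-h\re\gamma\geq1/8$ for large $n$, a contradiction.

\textbf{Step II.} We rescale the operator. Substitute $t=m+\sqrt m\,s$, and identify $f\in L^2(0,\infty)$ isometrically with the function $m^{1/4}f(t)$ of $s\in(-\sqrt m,\infty)$. Extend $\mathcal L_n$ to a self-adjoint operator $\widetilde{\mathcal L}_n$ on $L^2(\R)$, equal to the identity on $L^2(-\infty,-\sqrt m)$. We have
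\[
\frac pt=\frac pm\Big(1-hs+\frac{h^2s^2}{1+hs}\Big).
\]
So for $f\in C_c^\infty(\R)$ and large $n$, formula \eqref{L} becomes
\[
\widetilde{\mathcal L}_nf=-\big((1+hs)f'\big)'-i\xi(2sf'+f)+ic_{3,n}f'+\Big(c_{0,n}+c_{1,n}s+\frac{c_{2,n}s^2}{1+hs}\Big)f .
\]
Here $|\xi|=|\im d-h\im\gamma|\le\sqrt{c_{2,n}}+h|c_{3,n}|$. By Step I, the first two terms have norm $o(|\cc_n|)$. If $\cc_n/|\cc_n|\to\cc$, it follows that $|\cc_n|^{-1}\widetilde{\mathcal L}_nf\to H_\cc f$. Lemmas~\ref{lem-spectral} and~\ref{lem-conic} give
\begin{equation}\label{weak}
\one_{(-\infty,0)}(\widetilde{\mathcal L}_n)\to\one_{(-\infty,0)}(H_\cc)\quad\text{weakly.}
\end{equation}

\textbf{Step III.} We rescale the vectors $e_\zeta$. The coordinates $u=\psi_n(z)$ and $\zeta=\phi_n(z)$ are related by $\zeta=1-2hu$, so that $d\nu_m=(\pi\, m!)^{-1}(\re\zeta)^{m-1}d\sigma(u)$. For $\re\zeta>0$ put
\[
E_u^{(m)}(s)=m^{1/4}\Big(\frac{(\re\zeta)^{m-1}}{\pi\,m!}\Big)^{1/2}e^{i\sqrt m\im u}\;t^{m/2}e^{-t\overline\zeta/2}\,\one_{\{t>0\}},
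\]
and let $E_u^{(m)}=0$ otherwise. By Lemma~\ref{lem-key}, the process $\psi_n(\X_n)$ has the kernel
\[
\widetilde K_n(u,v)=\big\langle\one_{(-\infty,0)}(\widetilde{\mathcal L}_n)E_v^{(m)},E_u^{(m)}\big\rangle
\]
with respect to $\sigma$. For fixed $u$ and $s$,
\begin{align*}
t^{m/2}e^{-t\overline\zeta/2}&=m^{m/2}e^{-m/2}\exp\big(-s^2/4+\sqrt m\,\overline u+s\overline u+o(1)\big),\\
(\re\zeta)^{(m-1)/2}&=\exp\big(-\sqrt m\re u-(\re u)^2+o(1)\big).
\end{align*}
Stirling's formula now gives $E_u^{(m)}(s)\to E_u(s)$. Also $\|E_u^{(m)}\|^2=\pi^{-1}(\re\zeta)^{-2}$, which tends to $\|E_u\|^2=\pi^{-1}$ locally uniformly in $u$. Hence $E_u^{(m)}\to E_u$ in $L^2(\R)$, and $\widetilde K_n(u,u)$ is bounded on each compact set uniformly for large $n$. Together with \eqref{weak}, this yields $\widetilde K_n\to G_\cc$ pointwise. Lemma~\ref{lem-dpp} proves (i).

Part (ii) follows from (i) and the compactness of $\Sigma$, since for $\cc\ne\cc_*$ the continuous intensity of $\mathscr G_\cc$ is less than $1/\pi$ at the origin.

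\textbf{Step IV.} We prove (iii), assuming first that $c_2>0$ and $c_3\ne0$. For $\kappa>0$ and $0\le\omega<1/(2h)$, take
\[
d=\frac12-i\operatorname{sgn}(c_3)\sqrt{\kappa c_2},\qquad\gamma=\omega+\frac{i\kappa c_3}2,\qquad\tilde d=d-h\gamma .
\]
Then $\delta=m(d-\frac12)$ is purely imaginary, and $\tilde d$ determines a point $z_n\in\D$ because $\re\tilde d>0$. By \eqref{c-gamma}, $c_{2,n}=\kappa c_2+\frac14$ and $c_{3,n}=\kappa c_3$. The equations $c_{1,n}=\kappa c_1$ and $c_{0,n}=\kappa c_0$ read
\begin{gather}
\omega(1-h\omega)=W_n(\kappa):=|c_3|\sqrt{c_2}\,\kappa^{3/2}+\tfrac14hc_3^2\kappa^2-c_1\kappa,\label{eq1}\\
\omega^2+\tfrac14c_3^2\kappa^2-c_0\kappa-n(1-2h\omega)=0.\label{eq2}
\end{gather}

Choose $\kappa'$, independent of $n$, such that on $[\kappa',\infty)$ every $W_n$ is positive and increasing and $c_3^2\kappa^2/4>c_0\kappa$. For large $n$ there is $\kappa_n''>\kappa'$ with $W_n(\kappa_n'')=1/(4h)$, and $\kappa''_n\to\infty$. On $[\kappa',\kappa_n'']$, equation \eqref{eq1} defines a continuous function $\omega(\kappa)\in[0,1/(2h)]$. It satisfies $\omega\le2W_n$, and it equals $1/(2h)$ only at $\kappa_n''$. With this $\omega$, the left side of \eqref{eq2} is positive at $\kappa_n''$, and it tends to $-\infty$ uniformly for bounded $\kappa$. So for large $n$ it has a zero in $(\kappa',\kappa_n'')$, and these zeros tend to infinity. For the resulting parameters, $\cc_n/|\cc_n|\to\cc$.

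Let $\Sigma_n$ be the set of values of $\cc_n/|\cc_n|$ attainable with imaginary $\delta_n$. We have shown that $\operatorname{dist}(\cc,\Sigma_n)\to0$ for a dense set of $\cc\in\Sigma$. The same then holds for every $\cc\in\Sigma$, and (iii) follows from (i).
\end{proof}

\section{Proof of Theorem~\ref{thm-global}}

Use the coordinates $t=m/x$ and $y$ on $\D$, where $x+iy=(1+z)/(1-z)$. By \eqref{cayley} and \eqref{N},
\[
\rho^{[m]}d\sigma=\frac{dt\,dy}{4\pi},\qquad N=\frac{(t-\alpha)^2+(ty-2\beta)^2}{4t}.
\]
In this section, ``mass'' refers to the measure $\rho^{[m]}d\sigma$.

\begin{lemma}\label{lem-area}
For $\lambda>0$, the set $\{N<\lambda\}$ has mass $\lambda$. On $\Omega_n$ we have $t\le4(n+\alpha)$. For $0<\varepsilon\le1/4$, the part of $\Omega_n$ where $t<\varepsilon(n+\alpha)$ has mass at most $2\sqrt\varepsilon\,n$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem-area}]
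Let $t_-<t_+$ be the roots of $4\lambda t-(t-\alpha)^2$, so that $t_-+t_+=2\alpha+4\lambda$ and $t_-t_+=\alpha^2$. Integrating first in $y$, we find that the mass of $\{N<\lambda\}$ is
\[
\int_{t_-}^{t_+}\frac{\sqrt{4\lambda t-(t-\alpha)^2}}{2\pi t}\,dt=\frac12\Big(\frac{t_-+t_+}2-\sqrt{t_-t_+}\Big)=\lambda .
\]
On $\Omega_n$ we have $t\le2\alpha+4n$ and $\alpha\le t+2\sqrt{nt}\le2t+n$. If some point of $\Omega_n$ has $t<\varepsilon(n+\alpha)$, it follows that $\alpha\le3n$. The part in question then lies in $\{t<4\varepsilon n\}$, and its mass is at most $\int_0^{4\varepsilon n}\pi^{-1}\sqrt{n/t}\,dt\le2\sqrt\varepsilon\,n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-global}]
Put $\vartheta_n=\rho_n/\rho^{[m_n]}$. For any base point, $\vartheta_n(z_n)=\pi\widetilde K_n(0,0)\in[0,1]$. Both $\rho_n$ and $\rho^{[m]}\one_{\Omega_n}$ have integral $n$, so
\begin{equation}\label{L1}
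\frac1n\int_\D\big|\rho_n-\rho^{[m]}\one_{\Omega_n}\big|\,d\sigma=\frac2n\int_{\Omega_n}(1-\vartheta_n)\,\rho^{[m]}d\sigma .
\end{equation}
The pointwise convergence of $\widetilde K_n$, Lemma~\ref{lem-conic} and the compactness of $\Sigma$ show that, along any subsequence,
\begin{equation}\label{crit}
\vartheta_n(z_n)\to1\quad\Longleftrightarrow\quad\cc_n/|\cc_n|\to\cc_* .
\end{equation}
Since $n+\alpha\ge m$, the condition on $\delta_n$ in the theorem is equivalent to
\begin{equation}\label{cond}
c_{2,n}=p/m^2=o\big(n(n+\alpha)/m\big).
\end{equation}

Assume \eqref{cond}, and fix a small $\varepsilon>0$. By Lemma~\ref{lem-area}, the set
\[
\Omega_n^\varepsilon=\{N<(1-\varepsilon)n,\ t\geq\varepsilon(n+\alpha)\}\subset\Omega_n
\]
has mass at least $(1-\varepsilon-2\sqrt\varepsilon)n$. Take any $z_n\in\Omega_n^\varepsilon$, and let $M=n/x=nt/m$. Then $M\geq\varepsilon n$, $c_{2,n}=o(M)$ and $|\gamma|^2\le(1-\varepsilon)M$. By \eqref{c-gamma},
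\[
c_{0,n}\le-\varepsilon M,\qquad|c_{1,n}|\le hM+2\sqrt{Mc_{2,n}}=o(M),\qquad|c_{3,n}|\le2\sqrt M=o(M).
\]
Thus $\cc_n/|\cc_n|\to\cc_*$. As the $z_n$ were arbitrary, \eqref{crit} shows that $\vartheta_n\to1$ uniformly on $\Omega_n^\varepsilon$. The upper limit of \eqref{L1} is therefore at most $2\varepsilon+4\sqrt\varepsilon$, and we let $\varepsilon\to0$.

Conversely, suppose that $c_{2,n}\ge\varepsilon n(n+\alpha)/m$ along a subsequence, for some $\varepsilon>0$. For every $z_n\in\Omega_n$, Lemma~\ref{lem-area} gives
\[
|c_{0,n}|\le\frac{nt}m\le\frac{4n(n+\alpha)}m\le\frac4\varepsilon\,c_{2,n}.
\]
So $\cc_n/|\cc_n|$ stays away from $\cc_*$. By \eqref{crit}, $\limsup_n\sup_{\Omega_n}\vartheta_n<1$ along this subsequence. Hence \eqref{L1} does not tend to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHM} Y. Ameur, H. Hedenmalm and N. Makarov, \emph{Fluctuations of eigenvalues of random normal matrices}, Duke Math. J. 159 (2011), 31--81.

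\bibitem{Be} M. Bender, \emph{Edge scaling limits for a family of non-Hermitian random matrix ensembles}, Probab. Theory Related Fields 147 (2010), 241--271.

\bibitem{Bor} F. Bornemann, \emph{On the scaling limits of determinantal point processes with kernels induced by Sturm-Liouville operators}, SIGMA 12 (2016), 083.

\bibitem{BO} A. Borodin and G. Olshanski, \emph{Asymptotics of Plancherel-type random partitions}, J. Algebra 313 (2007), 40--60.

\bibitem{BNR} P. Bourgade, A. Nikeghbali and A. Rouault, \emph{Ewens measures on compact groups and hypergeometric kernels}, S\'eminaire de Probabilit\'es XLIII, Springer, 2011.

\bibitem{BCM} S.-S. Byun, C. Charlier and P. Moreillon, \emph{Equilibrium measure for the truncated unitary ensemble with a point charge}, arXiv:2611.36072.

\bibitem{DP} I. Daubechies and T. Paul, \emph{Time-frequency localisation operators, a geometric phase space approach: II. The use of dilations}, Inverse Problems 4 (1988), 661--680.

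\bibitem{DMMS} A. Dea\~no, K. T-R McLaughlin, L. Molag and N. Simm, \emph{Asymptotics for a class of planar orthogonal polynomials and truncated unitary matrices}, arXiv:2505.12633.

\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, \emph{Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering}, Phys. Rev. Lett. 83 (1999), 65--68.

\bibitem{FKS} Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, \emph{Almost Hermitian random matrices: crossover from Wigner-Dyson to Ginibre eigenvalue statistics}, Phys. Rev. Lett. 79 (1997), 557--560.

\bibitem{HW} H. Hedenmalm and A. Wennman, \emph{Planar orthogonal polynomials and boundary universality in the random normal matrix model}, Acta Math. 227 (2021), 309--406.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, \emph{Zeros of Gaussian analytic functions and determinantal point processes}, Amer. Math. Soc., 2009.

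\bibitem{Kri} M. Krishnapur, \emph{From random matrices to random analytic functions}, Ann. Probab. 37 (2009), 314--346.

\bibitem{LLN} Y. Li, M. Liu and J. Najnudel, \emph{Bulk limits of the truncated circular beta ensembles}, arXiv:2610.27753.

\bibitem{LV} Y. Li and B. Valk\'o, \emph{Edge limits of truncated circular beta ensembles}, arXiv:2310.14995.

\bibitem{LQW} Z. Lin, Y. Qiu and K. Wang, \emph{Truncations of random unitary matrices drawn from Hua-Pickrell distribution}, arXiv:2205.07371.

\bibitem{PV} Y. Peres and B. Vir\'ag, \emph{Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process}, Acta Math. 194 (2005), 1--35.

\bibitem{PR} D. Petz and J. R\'effy, \emph{Large deviation for the empirical eigenvalue density of truncated Haar unitary matrices}, Probab. Theory Related Fields 133 (2005), 175--189.

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of modern mathematical physics I: Functional analysis}, Academic Press, 1980.

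\bibitem{So} A. Soshnikov, \emph{Determinantal random point fields}, Russian Math. Surveys 55 (2000), 923--975.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, \emph{Truncations of random unitary matrices}, J. Phys. A 33 (2000), 2045--2057.

\end{thebibliography}

\end{document}
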